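# SUMS OF EPSILON SOLUTIONS IN CONVEX VECTOR OPTIMIZATION AND FRACTIONAL HELLY THEOREMS ON EXPANDERS

Claude

*Autonomous unpublished manuscript*

## PREFACE

A sum of approximately efficient points can be arbitrarily far from efficient. We show how to restore the addition of errors for $n$ convex blocks and a fixed finite number of criteria. It suffices to check weak $\varepsilon$-efficiency on $O(n)$ groups of bounded size, chosen independently of the problem. The conclusion concerns all but a prescribed fraction of the blocks, and some exceptions are unavoidable. No smoothness or boundedness is assumed. In geometric terms, the sharp fractional Helly theorem for arbitrary convex sets in a fixed dimension holds, up to any prescribed loss, on suitable hypergraphs of bounded degree.

## CONTENTS

1. Introduction
2. Epsilon Minimal Groups
3. Addition of Errors along an Expander
4. Small Groups
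5. Polyhedral Models
6. Saddle Points and Duality
7. Conclusion
8. References

## 1. INTRODUCTION

Epsilon solutions of vector problems go back to S. S. Kutateladze [1]. In developing their duality theory, I. Vályi [2] met an obstacle that has no scalar counterpart. An $\varepsilon$-saddle point satisfies two non-domination conditions with error $\varepsilon$, but these cannot be added to give a $2\varepsilon$-solution. The reason is that each may hold for a different weighting of the criteria. One response, taken by C. Gutiérrez, B. Jiménez and V. Novo [3], is to change the notion of solution. We keep the notion and ask what has to be checked before errors can be added.

The question is most pressing in decomposition. A problem with $m$ criteria consists of $n$ convex blocks, and an algorithm improves small groups of blocks until each group on its list is weakly $\varepsilon$-minimal. What does this say about the sum?

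For $\varepsilon=0$, Helly's theorem shows that it suffices to check all groups of $m$ blocks. Such results are classical for exchange economies, see P. J. Madden [4] and S. M. Goldman and R. M. Starr [5]. They require of the order of $n^m$ groups. Sparse lists are effective for smooth problems, as in I. Necoara, Yu. Nesterov and F. Glineur [6]. Without smoothness, the fractional Helly theorem, in the sharp form due to G. Kalai [7] and J. Eckhoff [8], justifies checking random groups; compare S. Chakraborty, R. Pratap, S. Roy and S. Saraf [9]. That argument does not apply to a point obtained by optimizing the very groups being checked. Fixed sparse lists for semialgebraic relations of bounded complexity come from J. Fox, M. Gromov, V. Lafforgue, A. Naor and J. Pach [10], but general convex sets have no such complexity bound.

We prove three results for arbitrary convex blocks and fixed lists of groups of size $t$.

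**(I)** Suppose that every block is in equally many groups, and let $\sigma$ be the second singular value of the normalized incidence matrix. If all groups are weakly $\varepsilon$-minimal and $0<\eta\le1$, then deleting at most $(1+1/\eta)^2m^2\sigma^2n$ blocks leaves a weakly $(1+\eta)(n/t)\varepsilon$-minimal sum. The factor $n/t$ is that of the scalar case, and the order of the coefficient $m^2$ is best possible (Section 3).

**(II)** Let $t\ge m\ge2$. We characterize, up to a constant factor in $\delta$, the lists which guarantee that all but $\delta n$ blocks have error at most $\varepsilon/(t-m+1)$ for one common weight. For small $\delta$ and large $n$, the shortest such list has length of order $n\delta^{1-t}\log(1/\delta)$. Neither the error nor the condition $t\ge m$ can be improved (Section 4).

**(III)** On sufficiently uniform lists, which can have bounded degree, the Kalai–Eckhoff bound holds up to an arbitrarily small additive loss (Section 5).

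To our knowledge these results are new even for $\varepsilon=0$, where they are statements about intersections of convex sets. Section 6 applies them to duality.

Our tool for (I) is the normalization theorem of J. Forster [11]. It was combined with spectral estimates to bound sign rank in [11] and by N. Alon, S. Moran and A. Yehudayoff [12], and applied to centerpoints by Y. Cherapanamjeri [13]. For (II) and (III) we reduce general convex sets to polyhedra with few facets and then use [10].

## 2. EPSILON MINIMAL GROUPS

All spaces are real and finite dimensional. The space $Y$ has dimension $m$ and is ordered by a closed, convex, pointed cone $C$ with an interior point $e$. We write $y\le y'$ for $y'-y\in C$ and $y<y'$ for $y'-y\in\operatorname{int}C$. The error $\varepsilon\in C$ is arbitrary. With $C^+$ the dual cone, the *weights* are the elements of the compact convex set
$$\Lambda=C^+\cap E,\qquad E=\{\lambda\in Y^*:\lambda(e)=1\}.$$
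As in [2], a point $y\in H$ is *weakly $\varepsilon$-minimal* in $H$ if no $h\in H$ satisfies $h<y-\varepsilon$. We put $[n]=\{1,\dots,n\}$.

**Definition 2.1.**

A *block* is a set $H_i\subset Y$ with $H_i+C$ convex, together with a point $y_i\in H_i$. A *group* $S\subset[n]$ is *$\varepsilon$-minimal* if $\sum_{i\in S}y_i$ is weakly $\varepsilon$-minimal in $\sum_{i\in S}H_i$. A *design* is a finite list of groups, all of the same size $t$.

The *gain set* and the *gap function* of a block are
$$G_i=y_i-H_i-C,\qquad \varphi_i(\lambda)=\sup\{\lambda(v):v\in G_i\}.$$
The set $G_i$ is convex and contains $0$. The function $\varphi_i$ is sublinear and lower semicontinuous, with values in $[0,\infty]$.

**Proposition 2.1.**

A group $S$ is $\varepsilon$-minimal if and only if some $\lambda\in\Lambda$ satisfies
$$\sum_{i\in S}\varphi_i(\lambda)\le\lambda(\varepsilon).\tag{2.1}$$

*Proof.*

The group is $\varepsilon$-minimal exactly when the convex set $\sum_{i\in S}G_i$ misses the open convex set $\varepsilon+\operatorname{int}C$. Apply the separation theorem. ∎

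When all groups are checked, the rounding argument of V. S. Grinberg and S. V. Sevast'yanov [14] gives the following bound. For $t\ge m$ we write throughout
$$s=t-m+1 .$$

**Proposition 2.2.**

Let $m\le t\le n$. If every group of size $t$ is $\varepsilon$-minimal, then $[n]$ is $(n/s)\varepsilon$-minimal.

*Proof.*

Suppose that $v_i\in G_i$ and $\sum v_i>(n/s)\varepsilon$. Take a vertex minimizing $\sum\theta_i$ on the polytope
$$\Big\{\theta\in[0,1]^n:\sum\theta_iv_i=\frac sn\sum v_i\Big\}.$$
It has $\sum\theta_i\le s$ and at most $m$ fractional coordinates. If it has a fractional coordinate, at most $s-1$ coordinates equal $1$. In either case its support lies in a group of size $t$. Since $\theta_iv_i\in G_i$ and $\sum\theta_iv_i>\varepsilon$, this group is not $\varepsilon$-minimal. ∎

**Example 2.1.**

Let $C=\mathbb R^m_+$, $\varepsilon=e=(1,\dots,1)$ and $q_1,\dots,q_m>0$. In a block of *type $j$*, the point $y_i$ is the $j$-th unit vector divided by $q_j$, and $H_i$ is the segment $[0,y_i]$. Thus $\varphi_i(\lambda)=\lambda_j/q_j$ on $\Lambda$. A *neutral* block has $H_i=\{0\}$. Then:

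(a) A group with $k_j$ blocks of type $j$ fails to be $\varepsilon$-minimal exactly when $k_j>q_j$ for all $j$.

(b) If $\rho\sum q_j<1$, every weight has $\varphi_i(\lambda)>\rho\lambda(\varepsilon)$ on all blocks of some type.

Take one block of each type, all other blocks neutral, and all $q_j$ small. Every group omitting one of the $m$ special blocks is $\varepsilon$-minimal, while the error of $[n]$ is arbitrarily large. So a design that bounds the error of the entire sum must cover every $m$-element set. Shorter designs have to allow exceptional blocks.

We shall use three known theorems, quoted without proofs.

**Theorem 2.1** (Forster [11]).

Let $\lambda_1,\dots,\lambda_M\in\mathbb R^m$, $M\ge m$, with any $m$ of them linearly independent. There is an invertible matrix $T$ such that the unit vectors $u_j=T\lambda_j/|T\lambda_j|$ satisfy $\sum u_ju_j^{\top}=(M/m)\,\mathrm{Id}$.

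**Theorem 2.2** (Kalai [7], Eckhoff [8]).

Let $t\ge d+1$ and $0\le\beta\le1$. Suppose that no point belongs to more than $\beta n$ of the convex sets $K_1,\dots,K_n\subset\mathbb R^d$. Then the fraction of tuples in $[n]^t$ whose sets have a common point is at most
$$\Psi(\beta)=\sum_{j=0}^d\binom tj(1-\beta)^j\beta^{t-j}.$$
For $t=d+1$ this equals $1-(1-\beta)^{d+1}$.

The published form says that if no $d+r+1$ of the sets meet, then at most $\sum_{j\le d}\binom{n-r}{j}\binom r{t-j}$ subfamilies of size $t$ meet. Our form follows by repeating each set $q$ times and letting $q\to\infty$.

**Theorem 2.3** (Fox, Gromov, Lafforgue, Naor, Pach [10]).

For each semialgebraic set $\mathcal R\subset(\mathbb R^q)^t$ and $\kappa>0$ there is $c>0$ with the following property. Let $B_1,\dots,B_t$ be finite families of points of $\mathbb R^q$, and let at least a fraction $\kappa$ of their product lie in $\mathcal R$. Then there are subfamilies $B_j'\subset B_j$ with $|B_j'|\ge c|B_j|$ whose product lies in $\mathcal R$.

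Repeated points are allowed, since an extra coordinate can distinguish them.

## 3. ADDITION OF ERRORS ALONG AN EXPANDER

Each $\varepsilon$-minimal group supplies a weight, and we want to combine these into one. The gap functions have no bound on their slopes, so closeness of weights is of no use. Instead we find one vector that is exactly a nonnegative combination, with controlled coefficients, of the weights seen by almost any block.

**Definition 3.1.**

A design $\mathcal D$ of $N$ groups is *regular* if every index belongs to the same number $D\ge1$ of groups, so that $Nt=nD$. Let $\mathbb E$ denote the average over all groups, and $\mathbb E_i$ the average over those containing $i$. The *second singular value* of $\mathcal D$ is the least $\sigma\ge0$ such that
$$\frac1n\sum_{i=1}^n(\mathbb E_ih-\mathbb Eh)^2\le\sigma^2\,\mathbb Eh^2\qquad\text{for all }h:\mathcal D\to\mathbb R.\tag{3.1}$$

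**Proposition 3.1.**

Let $\mathcal D$ be regular, let $\mathcal D_0\subset\mathcal D$ consist of $\alpha N>0$ groups, and let $0<\eta\le1$. For any vectors $\lambda_S\in\mathbb R^m$, $S\in\mathcal D_0$, there are numbers $r_S\ge0$ with sum $1$, numbers $w_{iS}\in[0,1+\eta]$, and a set $I\subset[n]$ such that
$$n-|I|\le(1+1/\eta)^2\,\frac{m^2\sigma^2}{\alpha}\,n\tag{3.2}$$
and
$$\frac1N\sum_{S\in\mathcal D_0}r_S\lambda_S=\frac1D\sum_{S\in\mathcal D_0,\ S\ni i}w_{iS}\,r_S\lambda_S\qquad\text{for all }i\in I.\tag{3.3}$$

*Proof.*

By passing to a subspace we may assume $\alpha N\ge m$. The numbers $r_S,w_{iS}$ range over a compact set and there are finitely many sets $I$. Hence the assertion is preserved under limits of the vectors $\lambda_S$, and we may assume that any $m$ of them are independent.

Take $T$ from Theorem 2.1 and put $r_S=1/|T\lambda_S|$. Since (3.3) is homogeneous, these numbers can be normalized at the end. Let $u_S=r_ST\lambda_S$ on $\mathcal D_0$ and $u_S=0$ elsewhere. Then $\mathbb E\,uu^\top=(\alpha/m)\mathrm{Id}$. Define
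$$a_i=|\mathbb E_iu-\mathbb Eu|,\qquad b_i=\|\mathbb E_i\,uu^\top-\mathbb E\,uu^\top\|,$$
using the Frobenius norm. Applying (3.1) to each coordinate shows that the averages of $a_i^2$ and of $b_i^2$ are at most $\sigma^2\alpha$. Thus the average of $(a_i/\eta+b_i)^2$ is at most $(1+1/\eta)^2\sigma^2\alpha$. By Markov's inequality the set
$$I=\{i:a_i/\eta+b_i\le\alpha/m\}$$
satisfies (3.2).

Fix $i\in I$ and a unit vector $x$. Let $p$ and $q$ be the $\mathbb E_i$-averages of the positive and negative parts of $\langle x,u\rangle$. Since $|\langle x,u_S\rangle|\le1$,
$$p+q\ge\mathbb E_i\langle x,u\rangle^2\ge\alpha/m-b_i\ge a_i/\eta .$$
Consequently
$$\langle x,\mathbb Eu\rangle\le p-q+a_i\le p-q+\eta(p+q)\le(1+\eta)p .$$
The last expression is the support function, at $x$, of the compact convex set
$$\{\mathbb E_i(wu):0\le w_S\le1+\eta\}.$$
This set therefore contains $\mathbb Eu$. Applying $T^{-1}$ gives (3.3). ∎

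**Theorem 3.1.**

Let $\mathcal D$ be a regular design with second singular value $\sigma$, and let $\alpha>0$ and $0<\eta\le1$.

(a) If a fraction $\alpha$ of its groups are $\varepsilon$-minimal, then some $I\subset[n]$ satisfying (3.2) is $(1+\eta)(n/t)\varepsilon$-minimal.

(b) Let $K_1,\dots,K_n\subset\mathbb R^d$ be convex. If $\bigcap_{i\in S}K_i\ne\emptyset$ for a fraction $\alpha$ of the groups, then some point belongs to all but at most $4(d+1)^2\sigma^2n/\alpha$ of the sets.

*Proof.*

For (a), let $\mathcal D_0$ consist of the $\varepsilon$-minimal groups, choose $\lambda_S$ by (2.1), and apply Proposition 3.1. The vector $\lambda=\sum r_S\lambda_S$ is a weight. By (3.3), sublinearity and nonnegativity,
$$\sum_{i\in I}\varphi_i(\lambda)\le(1+\eta)\frac ND\sum_{S\in\mathcal D_0}r_S\sum_{i\in S}\varphi_i(\lambda_S)\le(1+\eta)\frac nt\,\lambda(\varepsilon).$$
Now use Proposition 2.1.

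For (b), choose a common point $p_S$ for each intersecting group. Apply Proposition 3.1 to $\lambda_S=(p_S,1)$ with $\eta=1$. For $i\in I$, equation (3.3) expresses $\sum r_Sp_S$ as a convex combination of points of $K_i$. ∎

For even $t\ge4$ and all large $n$, there are explicit $t$-regular graphs on $n$ vertices whose nontrivial eigenvalues have modulus at most $2\sqrt t$, see N. Alon [15]. Their $n$ vertex neighbourhoods form a regular design with $\sigma^2\le4/t$. For $\alpha=1$, therefore, $n$ groups of even size $t\ge16m^2/(\delta\eta^2)$ leave at most $\delta n$ exceptional blocks.

If the blocks are bounded in the sense that $G_i\subset b-C$ for one $b\in C$, then $\varphi_i(\lambda)\le\lambda(b)$. In that case the entire sum is weakly minimal with error $(1+\eta)(n/t)\varepsilon+\delta nb$.

The quadratic dependence on the dimension is necessary.

**Proposition 3.2.**

For every odd $d\ge5$ there are a regular design with $\sigma=1/d$ and half-spaces in $\mathbb R^d$ such that every group has a common point, while every point misses at least $n/12$ of the half-spaces.

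*Proof.*

Write $d=2h+1$. Index the half-spaces $K_a=\{x:\langle a,x\rangle\ge1\}$ by the vectors $a\in\{\pm1\}^d$ with coordinate product $1$. Index the groups $S_p=\{a:\langle a,p\rangle=1\}$ by the vectors $p\in\{\pm1\}^d$ with coordinate product $(-1)^h$. Incidence means that $a$ and $p$ differ in exactly $h$ places. So the design is regular, and $p$ is a common point for $S_p$.

The multilinear monomials of even degree form an orthonormal basis on each index set. Averaging multiplies a monomial of degree $2j$ by the coefficient of $z^{2j}$ in $(1-z)^h(1+z)^{h+1}$, divided by $\binom d{2j}$. The singular values are therefore
$$\sigma_j=\binom hj\Big/\binom d{2j},\qquad 0\le j\le h.$$
The ratios $\sigma_{j+1}/\sigma_j=(2j+1)/(d-2j)$ increase, and $\sigma_1=\sigma_h=1/d$. Hence $\sigma=1/d$.

The origin misses every $K_a$. For $x\ne0$ consider $X=\langle a,x\rangle/|x|$ with $a$ uniformly distributed. Any four coordinates of $a$ are independent, so $X$ has mean $0$, variance $1$ and fourth moment at most $3$. By Hölder's inequality the mean of $|X|$ is at least $1/\sqrt3$. The negative part of $X$ thus has mean at least $1/(2\sqrt3)$, and the Cauchy–Schwarz inequality gives $\Pr(X<0)\ge1/12$. ∎

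This example also applies to Theorem 3.1(a), with $m=d+1$ and $\varepsilon=0$. Identify $E$ affinely with $\mathbb R^d$ so that $\Lambda$ contains $[-1,1]^d$. Take $y_a=0$ and $H_a=[-v_a,0]$, where $\lambda(v_a)=1-\langle a,\lambda\rangle$ on $E$. The weights at which $\varphi_a$ vanishes are exactly those in $K_a$.

## 4. SMALL GROUPS

The designs above have groups of size at least of order $m^2$. We now treat every size $t\ge m$, with $m\ge2$. Smaller groups give no bound, by Example 2.1 with equally frequent types and small $q_j$.

**Definition 4.1.**

Let $0<\delta<1$. A design is *$\delta$-sound* if the following holds for every $m$-dimensional $(Y,C)$, every $\varepsilon\in C$ and every system of blocks. Whenever all groups of the design are $\varepsilon$-minimal, some weight $\lambda$ satisfies
$$\varphi_i(\lambda)\le\lambda(\varepsilon)/s\tag{4.1}$$
for all but at most $\delta n$ indices.

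Every group $J$ of non-exceptional blocks is then $(|J|/s)\varepsilon$-minimal.

No $\rho<1/s$ can replace $1/s$ when $\delta<1/m$, even if all groups of size $t$ are checked. Indeed, take $n/m$ blocks of each type in Example 2.1, with $q_1=s$ and the other $q_j$ so small that $\rho\sum q_j<1$. A group that is not $\varepsilon$-minimal then needs at least $s+m=t+1$ members.

**Definition 4.2.**

A *$k$-pattern* consists of disjoint $k$-element sets $A_1,\dots,A_m\subset[n]$ and positive integers $n_1,\dots,n_m$ with sum $t$. A group $S$ of size $t$ *realizes* it if $|S\cap A_j|=n_j$ for all $j$. A design is *$k$-dispersing* if every $k$-pattern is realized by one of its groups.

**Theorem 4.1.**

For $t\ge m\ge2$ there is $c=c(m,t)>0$ such that:

(a) A design that is $k$-dispersing for some integer $1\le k\le c\delta n$ is $\delta$-sound.

(b) A $\delta$-sound design is $k$-dispersing for every integer $k>\delta n$.

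*Proof.*

For (a), let $K_i$ be the convex set of weights satisfying (4.1). Suppose that every weight misses more than $\delta n$ of these sets. We construct a $k$-pattern none of whose realizations is $\varepsilon$-minimal.

Choose a maximal family of disjoint sets $J\subset[n]$ with $1\le|J|\le m$ and $\bigcap_{i\in J}K_i=\emptyset$. Let $B$ be their union. By Helly's theorem in $E$, some weight belongs to all $K_i$ with $i\notin B$. Hence $|B|>\delta n$.

For each chosen $J$, the convex hull of $\bigcup_{i\in J}G_i$ meets $\varepsilon/s+\operatorname{int}C$, since otherwise separation would give a weight in $\bigcap_{i\in J}K_i$. So some convex combination of vectors $v_i\in G_i$, $i\in J$, exceeds $\varepsilon/s$. Subtracting a common element of $C$ from these vectors, we arrange that it equals $\varepsilon/s+\tau e$ with $\tau>0$.

For $i\in B$ put
$$a_i=v_i-\varepsilon/s,\qquad P_i=\{\lambda\in E:\lambda(a_i)\le0\}.$$
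For each chosen $J$ we have $\bigcap_{i\in J}P_i=\emptyset$. Thus every point of $E$ misses at least $|B|/m$ of the sets $P_i$. By Theorem 2.2, at least a fraction $m^{-m}$ of the tuples $(i_1,\dots,i_m)\in B^m$ have $\bigcap_jP_{i_j}=\emptyset$.

For such a tuple, Farkas' lemma gives
$$\sum_jw_ja_{i_j}=\tau e,\qquad w_j\ge0,\quad\sum_jw_j=1,\quad\tau>0 .\tag{4.2}$$
We have $\max(1,\lceil sw_j\rceil)\le sw_j+1$, strictly when $w_j>0$. These integers therefore have sum at most $s+m-1=t$. So there are positive integers $n_j$ with sum $t$ and
$$sw_j\le n_j\qquad(j=1,\dots,m).\tag{4.3}$$
One choice of $(n_1,\dots,n_m)$ serves at least a fraction $2^{-t}m^{-m}$ of $B^m$. Fix it.

By the Tarski–Seidenberg theorem, solvability of (4.2) and (4.3) in $(w,\tau)$ is a semialgebraic condition on $(a_{i_1},\dots,a_{i_m})$. In a basis starting with $e$, this condition depends only on $n_1,\dots,n_m$. Theorem 2.3 gives $c'=c'(m,t)>0$ and sets $B_j\subset B$ with $|B_j|\ge c'|B|$ such that it holds throughout $B_1\times\dots\times B_m$. Put $c=c'/m$. Then $|B_j|\ge mk$, so we can choose disjoint $k$-element sets $A_j\subset B_j$.

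Suppose that $S$ realizes this pattern and that a weight $\lambda$ satisfies (2.1). Choose $i_j\in S\cap A_j$ with the least value of $\varphi_i(\lambda)$, and take $w,\tau$ for this tuple. Then
$$\lambda(\varepsilon)\ge\sum_jn_j\varphi_{i_j}(\lambda)\ge s\sum_jw_j\varphi_{i_j}(\lambda)\ge s\sum_jw_j\lambda(v_{i_j})=\lambda(\varepsilon)+s\tau,$$
a contradiction. This proves (a).

For (b), suppose that some $k$-pattern is not realized. In Example 2.1 give type $j$ to the blocks in $A_j$, make the others neutral, and set $q_j=n_j-1+1/(2m)$. A group of size $t$ fails to be $\varepsilon$-minimal only if it realizes the pattern, so all groups of the design are $\varepsilon$-minimal. But $\sum q_j<s$, so every weight violates (4.1) on at least $k>\delta n$ blocks. ∎

Soundness is thus a combinatorial property, and its cost can be found by the counting methods familiar for dispersers, see J. Radhakrishnan and A. Ta-Shma [16].

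**Theorem 4.2.**

For $t\ge m\ge2$ there are $c_1,c_2,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $n\ge n_0(m,t,\delta)$, the least number $N$ of groups in a $\delta$-sound design satisfies
$$c_1\,n\,\delta^{1-t}\log(1/\delta)\le N\le c_2\,n\,\delta^{1-t}\log(1/\delta).$$

*Proof.*

For the upper bound put $k=\lfloor c\delta n\rfloor$, which is at least $t$ for large $n$. There are at most $2^t(3n/k)^{mk}$ patterns. A random group realizes a given one with probability at least $(k/(tn))^t$. By the union bound, any number of independent random groups exceeding
$$(tn/k)^t\big(t+mk\log(3n/k)\big)$$
realizes all patterns with positive probability. Apply Theorem 4.1(a).

For the lower bound consider a design with $N<c_1n\delta^{1-t}\log(1/\delta)$ groups. At least $n/2$ indices belong to at most $D=2tN/n$ groups. Form a set $A$ by including each index independently with probability $p=2m\delta\le1/2$. Let $B$ consist of the indices $i\notin A$ such that no group $S\ni i$ has $S\setminus\{i\}\subset A$.

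Decreasing events are positively correlated, by Harris' inequality. So an index in at most $D$ groups belongs to $B$ with probability at least
$$(1-p)(1-p^{t-1})^D\ge\tfrac12\exp(-2Dp^{t-1})\ge\tfrac12\sqrt\delta,$$
provided that $c_1$ is small enough. Hence $|B|\ge\sqrt\delta\,n/8$ with probability at least $\sqrt\delta/8$. Also $|A|\ge m\delta n$ with probability tending to $1$. For large $n$ the two events can occur together.

Now put $k=\lfloor\delta n\rfloor+1$. For small $\delta$ and large $n$ we can choose disjoint $k$-element sets $A_1,\dots,A_{m-1}\subset A$ and $A_m\subset B$. With the integers $(s,1,\dots,1)$ they form an unrealized pattern. By Theorem 4.1(b) the design is not $\delta$-sound. ∎

## 5. POLYHEDRAL MODELS

We next allow an arbitrary fraction of the small groups to fail. Here it is convenient to use ordered tuples.

**Definition 5.1.**

A nonempty list $\mathcal T$ of tuples from $[n]^t$ is *$\gamma$-uniform* if, for every box $A_1\times\dots\times A_t\subset[n]^t$, the fraction of $\mathcal T$ in the box differs from $\prod_j(|A_j|/n)$ by at most $\gamma$.

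Consider a regular graph whose normalized adjacency matrix is within $\gamma/t$, in operator norm, of the projection onto constants. Its walks with $t$ vertices form a $\gamma$-uniform list, as one sees by replacing the matrix by the projection one step at a time. By [15], for large $n$ there are thus explicit $\gamma$-uniform lists in which each index occurs a number of times bounded in terms of $t$ and $\gamma$.

Such lists do not estimate how often convex sets meet. For $t=3$, let half the sets be distinct points of a circle. Let each other set be the convex hull of the centre and of the points sharing a tuple with it. At least a fraction $1/2-4\gamma$ of the listed triples meet, but only $1/8+o(1)$ of all triples do. We get around this by enlarging the sets.

The *nerve* of a tuple of sets $(P_1,\dots,P_t)$ is the collection of those $J\subset[t]$ for which $\bigcap_{j\in J}P_j\neq\emptyset$.

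**Proposition 5.1.**

For $d\ge1$, $t\ge2$ and $0<\delta<1$ there is $\gamma>0$ such that any compact convex sets $K_1,\dots,K_n\subset\mathbb R^d$ are contained in convex polyhedra $P_i\supset K_i$ with the following properties.

(a) If the $P_i$, $i\in A$, have a common point, then some point belongs to all but at most $\delta n$ of the $K_i$, $i\in A$.

(b) For every $\gamma$-uniform $\mathcal T$, the distributions of the nerve of $(P_{i_1},\dots,P_{i_t})$ over $\mathcal T$ and over $[n]^t$ differ by at most $\delta$ on every event.

*Proof.*

Call a tuple of $d+1$ indices *empty* if its sets $K_i$ have no common point. The sets of an empty tuple lie in closed half-spaces with no common point, where $\emptyset$ and $\mathbb R^d$ count as half-spaces. This is clear if one of the sets is empty. Otherwise, strict separation of their product from the diagonal gives linear forms $\ell_j$ with $\sum\ell_j=0$ and $\sum_j\max_{K_{i_j}}\ell_j<0$, and these define the half-spaces.

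Call $A\subset[n]$ *bad* if every point misses more than $\delta n/2$ of the $K_i$, $i\in A$. Put $\kappa=(\delta/2)^{d+1}$. By Theorem 2.2, a bad set contains at least $\kappa n^{d+1}$ empty tuples. Draw $\lceil n/\kappa\rceil$ tuples independently and uniformly from $[n]^{d+1}$. Since $2^n(1-\kappa)^{n/\kappa}<1$, there is an outcome in which every bad set contains a drawn empty tuple. Fix such an outcome.

For each drawn empty tuple choose half-spaces as above and assign them to the respective indices. At most $2(d+1)n/\kappa$ half-spaces are assigned. So at most $\delta n/2$ indices receive more than $L=\lceil4(d+1)/(\kappa\delta)\rceil$ of them. Call these indices *heavy* and put $P_i=\mathbb R^d$ for them. For every other index let $P_i$ be the intersection of its half-spaces.

If the $P_i$, $i\in A$, meet, then $A$ without its heavy indices contains no drawn empty tuple, and so is not bad. This proves (a).

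Each $P_i$ is described by $L$ linear inequalities, that is, by a point of $\mathbb R^{L(d+1)}$. Every event concerning the nerve is a semialgebraic relation between $t$ such points. These relations form a finite collection, closed under complements and depending only on $d,t,L$. Let $0<c<1$ be a constant of Theorem 2.3 valid for all of them at density $1/2$.

Fix an event. Every box contains a sub-box of relative size at least $c^t$ on which the event always holds or always fails. The rest of the box is a disjoint union of at most $t$ boxes. Start from $[n]^t$ and repeat this on the remaining boxes for $k$ rounds. We obtain a partition into at most $2t^k$ boxes, and those on which the event is not constant have total relative size at most $(1-c^t)^k$. The two frequencies in (b) therefore differ by at most
$$(1-c^t)^k+2t^k\gamma .$$
Choose first $k$ and then $\gamma$ to make this at most $\delta$. ∎

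**Theorem 5.1.**

For $t\ge d+1\ge2$ and $0<\delta<1$ there is $\gamma>0$ such that every $\gamma$-uniform list $\mathcal T$ has the following properties.

(a) Let $0\le\beta\le1$. If no point belongs to more than $\beta n$ of the convex sets $K_1,\dots,K_n\subset\mathbb R^d$, then at most a fraction $\Psi(\beta)+\delta$ of the tuples of $\mathcal T$ have a common point.

(b) Let $t=m=d+1$. If the entries of a fraction $\alpha$ of the tuples form $\varepsilon$-minimal groups, then one weight satisfies $\varphi_i(\lambda)\le\lambda(\varepsilon)$ for at least $\big(1-(1-\alpha+\delta)^{1/m}\big)n$ blocks.

*Proof.*

For (a), choose a point in each nonempty intersection of the sets, and replace each $K_i$ by the convex hull of the chosen points it contains. The same subfamilies meet as before, and the sets are now compact.

Apply Proposition 5.1 with $\delta'=\delta/(t+1)$. No point belongs to more than $\beta'n$ of the $P_i$, where $\beta'=\min(1,\beta+\delta')$. By Theorem 2.2 and Proposition 5.1(b), the polyhedra meet on at most a fraction $\Psi(\beta')+\delta'$ of $\mathcal T$. The same then holds for the $K_i$. Finally, $\Psi(\beta)$ is the probability of an event in $t$ independent trials with success probability $\beta$, so $\Psi(\beta')\le\Psi(\beta)+t\delta'$.

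For (b), apply (a) to $K_i=\{\lambda\in\Lambda:\varphi_i(\lambda)\le\lambda(\varepsilon)\}$ and use Proposition 2.1. ∎

The function $\Psi$ cannot be lowered. Take $\beta n$ copies of $\mathbb R^d$ and $(1-\beta)n$ hyperplanes in general position. No point lies in more than $\beta n+d$ sets, and at least a fraction $\Psi(\beta)-2^t\gamma$ of the listed tuples meet.

## 6. SADDLE POINTS AND DUALITY

Let $Z$ be a space of dimension $l$, ordered by a closed, convex, pointed cone $K$ with nonempty interior. Consider the separable problem
$$\text{minimize }f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad g(x)=\sum_{i=1}^ng_i(x_i)\le0,\quad x_i\in\Delta_i.\tag{MP}$$
The sets $\Delta_i$ are convex, and $f_i,g_i$ satisfy Jensen's inequality for the orders of $C$ and $K$. A *weak $\varepsilon$-solution* is a feasible point whose value is weakly $\varepsilon$-minimal among the feasible values.

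A point $x\in\prod\Delta_i$ and a positive operator $R\in L^+(Z,Y)$ define the *Lagrangian blocks*
$$H_i=(f_i+Rg_i)(\Delta_i),\qquad y_i=f_i(x_i)+Rg_i(x_i).$$
For feasible $x$ there is also the *slack block* $y_0=-Rg(x)$, $H_0=[0,y_0]$. The saddle point conditions in Theorem 2.1 of [2] test the slack block and the sum of the Lagrangian blocks separately. Testing mixed groups gives a bounded error.

**Proposition 6.1.**

Let $x$ be feasible and $m\le t\le n+1$. If every $t$ of these $n+1$ blocks form an $\varepsilon$-minimal group, then $x$ is a weak $\frac{n+1}{t-m+1}\varepsilon$-solution of (MP).

*Proof.*

We have $\sum_{i=0}^ny_i=f(x)$. For feasible $x'$, the set $\sum_{i=0}^nH_i$ contains $f(x')+Rg(x')\le f(x')$. Apply Proposition 2.2. ∎

For $n=m=t=1$ this is the scalar bound $2\varepsilon$.

To use sparse designs, associate with $x$ and a group $S$ the perturbed problem in which the group keeps its present resources:
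$$\text{minimize }\sum_{i\in S}f_i(x_i')\quad\text{subject to}\quad\sum_{i\in S}g_i(x_i')\le\sum_{i\in S}g_i(x_i),\quad x_i'\in\Delta_i.\tag{$P_S$}$$
Write $x_S=(x_i)_{i\in S}$.

**Theorem 6.1.**

Let a regular design have second singular value $\sigma$, and let $\alpha>0$ and $0<\eta\le1$. Put
$$\rho=(1+\eta)n/t,\qquad\delta(j)=(1+1/\eta)^2j^2\sigma^2/\alpha.$$

(a) Suppose that, for a given $R\in L^+(Z,Y)$, a fraction $\alpha$ of the groups of Lagrangian blocks are $\varepsilon$-minimal. Then $x_I$ is a weak $\rho\varepsilon$-solution of $(P_I)$ for some $I$ omitting at most $\delta(m)n$ indices.

(b) Suppose that $x_S$ is a weak $\varepsilon$-solution of $(P_S)$ for a fraction $\alpha$ of the groups. Suppose also that more than $\delta(m+l)n$ indices admit $\bar x_i\in\Delta_i$ with $g_i(\bar x_i)<g_i(x_i)$. Then there are $R\in L^+(Z,Y)$ and a set $I$, omitting at most $\delta(m+l)n$ indices, whose Lagrangian blocks form a $\rho\varepsilon$-minimal group. Moreover, $x_I$ is a weak $\rho\varepsilon$-solution of $(P_I)$.

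*Proof.*

For (a), take $I$ from Theorem 3.1 and argue as H. Everett [17] does in the scalar case. If $x'$ is feasible for $(P_I)$, then $R\sum_Ig_i(x_i')\le R\sum_Ig_i(x_i)$. An improvement of the objective by more than $\rho\varepsilon$ would therefore improve the sum of the Lagrangian blocks by more than $\rho\varepsilon$, which is impossible.

For (b), use the blocks $(f_i,g_i)(\Delta_i)$ in $Y\times Z$, with the points $(f_i(x_i),g_i(x_i))$, the cone $C\times K$ and the error $(\varepsilon,0)$. The groups in the hypothesis are $(\varepsilon,0)$-minimal. Theorem 3.1 gives $I$ and a nonzero $(\lambda,z)\in C^+\times K^+$ with
$$\sum_{i\in I}\varphi_i(\lambda,z)\le\rho\lambda(\varepsilon).$$
Some $i\in I$ admits a point $\bar x_i$. If $\lambda=0$, its term would be positive while the right side vanishes. Hence $\lambda\ne0$.

Define $Ru=z(u)e/\lambda(e)$. Then $R$ is positive and $\lambda\circ R=z$. After normalizing $\lambda$, the last inequality is (2.1) for the Lagrangian blocks with error $\rho\varepsilon$. The final assertion follows as in (a). ∎

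In (b) the constraint of $(P_I)$ holds with equality at $x_I$. The complementarity term that increases the error in [2] therefore vanishes.

## 7. CONCLUSION

Non-domination errors cannot be added in general. For convex blocks and finitely many criteria, linearly many fixed checks of bounded size make them additive outside a small fraction of the blocks. With large groups, the error is nearly the scalar one and a singular value bounds the exceptional fraction explicitly. With small groups, we have found the best error per block, the order of the number of checks, and the sharp fractional Helly bound.

The conclusions concern weak minimality. Exceptional blocks cannot be avoided unless the design covers every $m$-element set. We have not estimated how the constants of Sections 4 and 5 depend on the dimension.
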